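# Raising the Weight of the Linear Link Can Hurt: Statistical Query Tradeoffs in Semi-Random Sparse Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an $s$-sparse unit vector $v\in\mathbb R^d$ from $Y=\xi\sqrt\gamma\,\langle v,X\rangle+\epsilon$, where $X$ and $\epsilon$ are Gaussian. With probability $a(X)$ the link is linear ($\xi=1$), and otherwise $\xi$ is a random sign. For a constant weight $a\equiv\alpha$, Wang, Yang and Wang showed that the statistical-computational gap disappears when $\gamma\lesssim\alpha^2$. We show that this fails when $a$ is an unknown function with $a\ge\alpha$.

Suppose that $s\le d^{1/2-\delta}$ is large, $\alpha\ge s^{-3/2}$ and $d^{-O(1)}\le\gamma\le1/2$. Up to logarithmic factors, we determine the sample size at which polynomially many statistical queries give constant accuracy. It equals $s/(\alpha^{7/3}\gamma)$ for $\gamma\le\alpha^{7/3}$ and $s/(\alpha^{14/9}\gamma^{4/3})$ for $\alpha^{7/3}\le\gamma\le\alpha^{4/3}$. For larger $\gamma$ it is the same as with a constant weight. A polynomial-time estimator attains these rates, while the information-theoretic rate does not change. For sparse Gaussian halfspaces with Massart noise of margin $\alpha\ge1/s$, the same method gives the query rate $s/\alpha^{5/2}$, against the information-theoretic rate $s/\alpha^2$.

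## 1 Introduction

The cost of learning a sparse index depends on how the response is associated with it. A linear link gives a first-order association, which efficient algorithms exploit with about $s$ observations. A symmetric link gives at best a second-order association, for which they appear to need about $s^2$.

Wang, Yang and Wang [17] connect the two cases by using a link of the first kind with probability $\alpha$ and one of the second kind otherwise. In their least favorable instance the links are $z$ and $\pm z$, with a random sign. At signal strength $\gamma$, their information-theoretic and computational rates correspond, up to logarithmic factors, to the sample sizes

$$
n_{\rm stat}=\frac{s}{\gamma^2}\wedge\frac{s}{\alpha^2\gamma},\qquad n_{\rm const}=\frac{s^2}{\gamma^2}\wedge\frac{s}{\alpha^2\gamma}. \tag{1.1}
$$

Thus the gap narrows as linear observations become more frequent, and it closes at $\alpha^2=\gamma$.

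This monotonicity suggests that the theory should extend to a mixing weight $a(X)$ that varies with the covariate, provided that $a\ge\alpha$ everywhere. We call such a weight a *gate*. An unknown gate acts as a monotone adversary, since all it can do is turn some symmetric observations into linear ones. Two questions arise. (i) Do the rates in (1.1) hold for every gate? (ii) If not, what replaces them?

For unrestricted estimators and for efficient detection, the answer to the first question is yes. For estimation in the oracle model of [17], it is no. The correct sample size is

$$
n_{\rm gate}=\frac{s^2}{\gamma^2}\wedge\frac{s}{\alpha^2\gamma\,\theta},\qquad \theta=1\wedge\Big(\alpha\vee\frac{\gamma}{\alpha^{4/3}}\Big)^{1/3}. \tag{1.2}
$$

A gate cannot remove the first-order association, but it can redirect it to a decoy direction that is only partly aligned with $v$. Given the decoy coordinate, the rest of $v$ is then linearly visible only inside a thin band. The gate leaves large second-order traces, but the $s^2$ barrier keeps efficient algorithms from using them.

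**Main Contribution.** All results concern Gaussian covariates, the two links above or their one-bit analogue, and constant accuracy.

First, for large $s\le d^{1/2-\delta}$ and $\alpha\ge s^{-3/2}$, we construct gates for which polynomially many statistical queries require a sample size of order $n_{\rm gate}$. In this range $n_{\rm gate}\ge\alpha^{-2/9}n_{\rm stat}$ for every $\gamma$, so a polynomial gap remains whenever $\alpha$ is polynomially small.

Second, we give a polynomial-time estimator that attains $n_{\rm gate}$ up to logarithmic factors for every gate. It can also be run in the oracle model.

Third, for the same sparsities and $\alpha\ge1/s$, we obtain the query rate $s/\alpha^{5/2}$ for sparse halfspaces with Massart noise.

The computational lower bounds are statements about the oracle model. We do not prove them for all polynomial-time algorithms.

**Related Work.** The $s^2$ barrier for symmetric mixtures of sparse regressions is supported by statistical query bounds [10], average-case reductions [4] and low-degree bounds [1]. The effect of a constant imbalance is studied in [1, 17]. For general fixed links, the computational rate is governed by the generative exponent [5, 6]. In all of these models the response depends on the covariate only through the regression indices.

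Semi-random adversaries go back to [3]. They are known to move the recovery threshold of the block model [16] and computational thresholds for planted dense subgraphs [4]. The semi-random sparse regression model of [14] adds measurements and does not involve signs.

The one-bit form of our model is Massart noise [15]. Efficient algorithms for it work in a band around the current hyperplane [2, 9, 18, 19], and our use of mirror descent in a band follows [18, 19]. To our knowledge, the best earlier dependence of the total sample size on $\alpha$ is $\alpha^{-3}$ [18]. Our improvement comes from using a wider band.

Our lower bound uses the hidden-direction method of [8] and the correlation argument of [12]. The idea of choosing Massart noise to cancel Hermite coefficients appears in [7], whose lower bounds concern halfspaces with a bias or with zero noise margin. Here the hyperplane passes through the origin and the margin is positive. Complete cancellation is then impossible, and the rate is set by how much of it is possible.

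## 2 Background

We write $\varphi$ for the standard normal density and $H_j$ for the Hermite polynomials that are orthonormal under it. The constant $C$ may change from line to line.

### 2.1 Statistical Model

**Definition 2.1** (Gated model). Let $d\ge2$, $0<\alpha\le1$ and $0<\gamma\le1/2$. Let $v\in\mathbb R^d$ be a unit vector with at most $s$ nonzero entries, and let $a:\mathbb R^d\to[\alpha,1]$ be measurable. An observation is a pair $(Y,X)$ with $X\sim N(0,I_d)$ and

$$
Y=\xi\sqrt\gamma\,Z+\epsilon,\qquad Z=\langle v,X\rangle,\qquad \mathbb P(\xi=\pm1\mid X)=\frac{1\pm a(X)}2, \tag{2.1}
$$

where $\epsilon\sim N(0,1-\gamma)$ is independent of $(X,\xi)$.

For $a\equiv\alpha$ this is instance (B.1) of [17], scaled so that $Y$ has unit variance. Its signal-to-noise ratio is $\gamma/(1-\gamma)$. Procedures know $s,\alpha,\gamma$, but not $v$ or $a$. The loss is

$$
\operatorname{dist}(\hat v,v)=\|\hat v-v\|_2\wedge\|\hat v+v\|_2 .
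$$

We repeatedly use the identities

$$
\mathbb E[Y\mid X]=\sqrt\gamma\,a(X)Z,\qquad \mathbb E[Y^2\mid X]=1-\gamma+\gamma Z^2. \tag{2.2}
$$

Under the null law $\mathbb P_0$, the variables $Y$ and $X$ are independent standard Gaussians.

### 2.2 Oracle Computational Model

**Definition 2.2** (Oracle with sample size $n$ [12]). A query is a measurable function $q(Y,X)\in[0,1]$. If $p=\mathbb Eq$, the oracle may return any number whose distance from $p$ is at most

$$
\frac1n\vee\sqrt{\frac{p(1-p)}n}.
$$

An algorithm may be randomized and may choose its queries adaptively.

After rescaling queries to $[0,1]$, the tolerance in [17, Definition 2.3] lies between the tolerances above for sample sizes $n$ and $n/(2L)$. Here $L$ is the logarithmic capacity and confidence term of that definition, taken to be at least $2$. Our lower bounds therefore apply to that oracle, and our upper bounds lose a factor $2L$.

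## 3 Main Results

We state the lower bounds here. The matching upper bounds are in §A.

### 3.1 Lower Bounds

The first statement is the standard information-theoretic benchmark. It is the estimation counterpart of [17, Proposition 3.1].

**Proposition 3.1.** Fix $\delta>0$. There are $c,s_0>0$ such that the following holds for $s_0\le s\le d^{1/2-\delta}$ and $n\le c\,n_{\rm stat}\log d$. For every estimator based on $n$ observations, there is a $v$ such that, with $a\equiv\alpha$,
$$\mathbb P\big(\operatorname{dist}(\hat v,v)\le1/4\big)\le1/2.$$

*Proof.* Given in §B.1. $\square$

Our main theorem shows that a gate can force a larger computational cost than the constant weight does.

**Theorem 3.2.** Fix $\delta,\mu>0$. There are $c,s_0>0$ such that the following holds for

$$
s_0\le s\le d^{1/2-\delta},\qquad \alpha\ge s^{-3/2},\qquad n\le c\,n_{\rm gate}.
$$

For every algorithm that makes at most $d^\mu$ queries, there are a vector $v$, a gate $a\ge\alpha$ and an oracle with sample size $n$ such that
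$$\mathbb P\big(\operatorname{dist}(\hat v,v)\le1/4\big)\le1/d.$$

*Proof.* Given in §B.2. $\square$

### 3.2 Phase Transition

Assume the conditions of Theorem 3.2 on $s$ and $\alpha$, and let $\gamma\ge d^{-O(1)}$. Together with Theorem A.2, the lower bound gives three regimes for the computational sample size, up to logarithmic factors.

1. For $\gamma\ge\alpha^{4/3}$, we have $n_{\rm gate}=n_{\rm const}$. The rate of [17] holds for every gate.

2. For $\alpha^{7/3}\le\gamma\le\alpha^{4/3}$, we have $n_{\rm gate}=s/(\alpha^{14/9}\gamma^{4/3})$. Our estimator finds a weakly correlated direction from the first-order association and completes it with the second-order association.

3. For $\gamma\le\alpha^{7/3}$, we have $n_{\rm gate}=s/(\alpha^{7/3}\gamma)=\alpha^{-1/3}n_{\rm stat}$.

In the last two regimes the term $s^2/\gamma^2$ is inactive, because $\theta\ge\gamma/\alpha^{4/3}$ and $s\alpha^{2/3}\ge1$. Substitution shows that $n_{\rm gate}/n_{\rm stat}\ge\alpha^{-2/9}$ in all three regimes, with equality at $\gamma=\alpha^2$.

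Efficient detection remains possible at $n_{\rm const}$ for every gate (Theorem A.1). Hence the reduction from detection used in [17, Theorem 3.3] cannot give Theorem 3.2.

The exponents have the following interpretation. A decoy with overlap $m$ leaves a band of width about $\alpha^{1/3}/m$ uncancelled. This band carries information $\gamma\alpha^{7/3}/m$ per observation about the rest of $v$. The decoy also exposes the rest of $v$ through the cross term in $Z^2$, which carries information $\gamma^2m^2$. The worst gate minimizes the sum of these two quantities.

### 3.3 Implications for Related Noise Models

In the *one-bit model*, $Y\in\{-1,1\}$ and

$$
\mathbb E[Y\mid X]=a(X)\operatorname{sign}\langle v,X\rangle,
$$

with $X$, $v$ and $a$ as before. This is a halfspace whose label is flipped with a covariate-dependent probability of at most $(1-\alpha)/2$.

**Theorem 3.3.** Proposition 3.1 and Theorems 3.2, A.1(i) and A.2 hold for the one-bit model with

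$$
n_{\rm stat}=s/\alpha^2,\qquad n_{\rm gate}=s/\alpha^{5/2}.
$$

In Theorem 3.2, the condition on $\alpha$ becomes $\alpha\ge1/s$. In §A, $\gamma$ is replaced by $1$.

*Proof.* Given in §B.5. $\square$

An adversary that also sees the response can do more. Let $\tilde Y=\sqrt\gamma Z+\epsilon$ and $Y=\xi\tilde Y$, where

$$
\mathbb P(\xi=\pm1\mid X,\tilde Y)=\big(1\pm a(X,\tilde Y)\big)/2 .
$$

If $a$ ignores its second argument, this has the same law as (2.1).

**Proposition 3.4.** For every $v$, there is a function $a(x,y)\in[\alpha,1]$ for which the law of $(Y,X)$ is within total variation distance $2\alpha^{1/(8\sqrt\gamma)}$ of the law (2.1) with $a\equiv0$.

*Proof.* Given in §B.6. $\square$

For $\alpha\le1/2$ and $\gamma=o(1/\log^2n)$, such an adversary makes $n$ observations asymptotically indistinguishable from observations of the symmetric model.

## A Upper Bounds

Fix an accuracy $\rho\in(0,1)$ and put $\Lambda=\log(2d/(\alpha\gamma))$. Constants in this section and in its proofs may depend on $\rho$. The statements hold for every $v$ and every gate in Definition 2.1, with no further condition on $s$ or $\alpha$.

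**Theorem A.1.**

(i) If $n\ge C\Lambda\,n_{\rm stat}$, some estimator based on $n$ observations satisfies $\operatorname{dist}(\hat v,v)\le\rho$ with probability at least $0.9$.

(ii) If $n\ge C\Lambda^2n_{\rm const}$, a polynomial-time test distinguishes the gated model from $\mathbb P_0$ with both error probabilities at most $0.1$. It can be run on $n$ observations or on an oracle with sample size $n$.

*Proof.* Given in §B.3. $\square$

**Theorem A.2.** If $n\ge C\Lambda^5n_{\rm gate}$, an estimator with running time polynomial in $d$ and $1/(\alpha\gamma)$ satisfies $\operatorname{dist}(\hat v,v)\le\rho$ with probability at least $0.9$. It can be run on $n$ observations. It can also be run on any oracle with sample size $n$, using a number of queries polynomial in the same quantities.

*Proof.* Given in §B.4. $\square$

## B Proof of Main Results

The lemmas stated in this section are proved in §C. Several of them cover both models. For those we write

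$$
\mathbb E[Y\mid X]=r\,a(X)f(Z),\qquad f(z)=\operatorname{sign}(z)|z|^\nu,
$$

with $(r,\nu)=(\sqrt\gamma,1)$ in (2.1) and $(r,\nu)=(1,0)$ in the one-bit model. In both models $\mathbb EY^2=1$ and $\mathbb E[Y^2\mid X]\le1+Z^2$.

### B.1 Proof of Proposition 3.1

By Mehler's formula, the density of (2.1) with respect to $\mathbb P_0$ is

$$
\ell=\sum_{k\ \rm even}r^kH_k(Y)H_k(Z)+a(X)\sum_{k\ \rm odd}r^kH_k(Y)H_k(Z). \tag{B.1}
$$

Suppose that $a\equiv\alpha$. For unit vectors $v,v'$ with inner product $\zeta\in[0,1]$, orthogonality gives

$$
\mathbb E_0[(\ell_v-1)(\ell_{v'}-1)]=\frac{\alpha^2\gamma\zeta+\gamma^2\zeta^2}{1-\gamma^2\zeta^2}\le2(\alpha^2\gamma\zeta+\gamma^2\zeta^2). \tag{B.2}
$$

**Lemma B.1.** For integers $0\le k<s'\le d'$, a set of size $d'$ has at least $(d'/s'^2)^{k+1}$ subsets of size $s'$ whose pairwise intersections have size at most $k$.

Apply the lemma with $(d',s',k)=(d,s,\lfloor s/2\rfloor)$ and normalize the indicator vectors. This gives at least $d^{\delta s}$ unit vectors with pairwise $\operatorname{dist}$ at least $1$.

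Let $v$ be uniform among them. Taking $\zeta=1$ in (B.2) bounds the $\chi^2$-divergence from $\mathbb P_0$, and hence the Kullback–Leibler divergence. The mutual information between $v$ and the data is therefore at most

$$
2n(\alpha^2\gamma+\gamma^2)\le4ns/n_{\rm stat}\le4cs\log d.
$$

By Fano's inequality, the average success probability is at most $(4cs\log d+\log2)/(\delta s\log d)$. This is at most $1/2$ for suitable $c$ and $s_0$. $\square$

### B.2 Proof of Theorem 3.2

Put $k=\lceil(\mu+5)/(2\delta)\rceil$ and take $s_0\ge2k+1$. By Lemma B.1, there is a family $\mathcal W$ of at least $d^{\mu+5}$ unit vectors, each with $s-1$ nonzero entries among coordinates $2,\dots,d$, such that

$$
0\le\langle w,w'\rangle\le\frac{k}{s-1}\le\frac12\qquad(w\ne w'). \tag{B.3}
$$

For a number $m\in[0,1/2]$ chosen below, let

$$
\bar m=\sqrt{1-m^2},\qquad v_w=me_1+\bar m w .
$$

The first coordinate is the decoy. We will choose a gate for each $w$, giving a law $\mathbb P_w$, and a reference law $\mathbb Q$ that does not depend on $w$. The functions $g_w=d\mathbb P_w/d\mathbb Q-1$ will satisfy

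$$
\mathbb E_{\mathbb Q}g_w^2\le C\gamma,\qquad |\mathbb E_{\mathbb Q}g_wg_{w'}|\le C/n_{\rm gate}\quad(w\ne w'), \tag{B.4}
$$

where $C$ depends only on $k$.

**Case 1: $\gamma\ge\alpha^{4/3}$ or $\alpha>1/100$.** Here $\theta\ge1/5$, so $n_{\rm gate}\le5n_{\rm const}$. Take $m=0$, $a\equiv\alpha$ and $\mathbb Q=\mathbb P_0$. Then (B.4) follows from (B.2) and (B.3).

**Case 2: $\gamma<\alpha^{4/3}$ and $\alpha\le1/100$.** The next lemma supplies the gate.

**Lemma B.2.** Let $\nu\in\{0,1\}$, $\alpha\le1/100$, $0<m\le1/2$ and $b=(100\alpha)^{1/(2+\nu)}$. There is a measurable function $\bar a:\mathbb R^2\to[\alpha,\alpha+1/2]$ with the following property. For $V\sim N(0,1)$, the coefficients

$$
G_j(x)=\mathbb E\big[\bar a(x,V)\,f(mx+\bar mV)\,H_j(V)\big]
$$

satisfy

$$
\int G_1(x)^2e^{-x^2/3}\,dx\le\frac{2\alpha^2b}{m},\qquad \sup_{j\ge2}\int G_j(x)^2e^{-x^2/3}\,dx\le\frac{C\alpha^2}{bm}.
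$$

Let $\mathbb P_w$ have index $v_w$ and gate $a(X)=\bar a(X_1,\langle w,X\rangle)$. The law of $(Y,X_1)$ is then the same for every $w$. Under $\mathbb Q$, let $(Y,X_1)$ have this law, and let $X_2,\dots,X_d$ be independent standard Gaussians that are independent of $(Y,X_1)$.

**Lemma B.3.** In Case 2, $\mathbb E_{\mathbb Q}g_wg_{w'}=\sum_{j\ge1}\lambda_j\langle w,w'\rangle^j$ for all $w,w'\in\mathcal W$. The numbers $\lambda_j\ge0$ satisfy

$$
\sum_{j\ge1}\lambda_j\le C\gamma,\qquad \lambda_1\le C\Big(\frac{\gamma\alpha^2b}{m}+\gamma^2m^2+\gamma^3\Big),\qquad \sup_{j\ge2}\lambda_j\le C\Big(\frac{\gamma\alpha^2}{bm}+\gamma^2\Big).
$$

Choose $m=\alpha^{1/3}/(2\theta)$, which lies in $[\alpha^{1/3}/2,\,1/2]$. The assumptions $\alpha\ge s^{-3/2}$ and $\gamma<\alpha^{4/3}$ give

$$
1/s\le b^2,\qquad 1/s\le4m^2,\qquad\gamma\le4m^2.
$$

By (B.3) and Lemma B.3, for $w\ne w'$,

$$
|\mathbb E_{\mathbb Q}g_wg_{w'}|\le C\Big(\frac{\lambda_1}{s}+\frac{\sup_{j\ge2}\lambda_j}{s^2}\Big)\le\frac Cs\Big(\frac{\gamma\alpha^{7/3}}m+\gamma^2m^2\Big).
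$$

In Case 2 we have $\theta^3\ge\gamma/\alpha^{4/3}$, so $\gamma m^3\le\alpha^{7/3}$. The right side is therefore at most $C\alpha^2\gamma\theta/s\le C/n_{\rm gate}$. This proves (B.4).

**Conclusion in both cases.** We use the following form of the argument in [12].

**Lemma B.4.** Suppose that $\mathbb E_{\mathbb Q}g_w^2\le B$ for all $w$, and that $|\mathbb E_{\mathbb Q}g_wg_{w'}|\le1/(4n)$ for $w\ne w'$. For each query $q$, the number $\mathbb E_{\mathbb Q}q$ is an admissible answer under $\mathbb P_w$ for all but at most $8Bn$ values of $w$.

For small $c$, (B.4) gives the hypotheses with $B=C\gamma$. Moreover,

$$
n\gamma\le s\alpha^{-7/3}\le s^{9/2}\le d^3 .
$$

Let the oracle for $\mathbb P_w$ return $\mathbb E_{\mathbb Q}q$ whenever this is admissible, and the true mean otherwise.

Fix the algorithm's random seed and run it with every query answered by $\mathbb E_{\mathbb Q}q$. For all but $Cd^{\mu+3}$ values of $w$, its actual run is this same run, with the same output.

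Distinct vectors $v_w$ have inner products in $[0,5/8]$, so their pairwise $\operatorname{dist}$ exceeds $1/2$. The common output is thus within $1/4$ of at most one of them. Averaged over $w$ and the seed, the success probability is at most

$$
(1+Cd^{\mu+3})/d^{\mu+5}\le1/d,
$$

provided that $s_0$, and hence $d$, is large. Some $w$ does no better than this average. $\square$

### B.3 Proof of Theorem A.1

Here and in §B.4, we take $n$ equal to the stated threshold, rounded up. This loses nothing, because extra observations can be discarded and a more accurate oracle remains admissible. In particular, $\log n=O(\Lambda)$.

Part (i) of the next lemma is the usual median-of-means bound. Part (ii) is a simple case of [11].

**Lemma B.5.** Let $F_1,\dots,F_N$ be functions of $(Y,X)$ with $\mathbb EF_i^2\le\sigma^2$, where $\sigma$ is known.

(i) From $n\ge C\log(2N)$ observations, all $N$ means can be estimated within $C\sigma\sqrt{\log(2N)/n}$, with probability at least $0.99$.

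(ii) From an oracle with sample size $n\ge2$, each mean can be estimated within $C\sigma\log n/\sqrt n$, using $O(\log n)$ queries.

The following selection rule works for every gate. Put $\omega=1/(C_\rho\sqrt\Lambda)$, where $C_\rho$ is sufficiently large. In particular, $\omega\le\rho/4$.

**Lemma B.6.** In either model, let $\mathcal L$ be a finite list of unit vectors, one of which is within Euclidean distance $2\omega$ of $v$. There are at most $|\mathcal L|^2$ explicit functions, each with second moment at most $1$, with the following property. Given their means to accuracy $r\alpha/C$, one can select $\hat v\in\mathcal L$ with $\|\hat v-v\|_2\le\rho$, in time polynomial in $d$ and $|\mathcal L|$.

For part (i) of the theorem, let $\mathcal L$ be a $2\omega$-net of the $s$-sparse unit vectors, with $\log|\mathcal L|\le Cs\Lambda$. Lemmas B.5 and B.6 give the result when $n\ge Cs\Lambda/(\alpha^2\gamma)$.

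For the other term of $n_{\rm stat}$, (2.2) gives

$$
\mathbb E[Y^2(XX^\top-I_d)]=2\gamma vv^\top \tag{B.5}
$$

for every gate. If $n\ge Cs\Lambda/\gamma^2$, Lemma B.5 estimates

$$
\mathbb E[Y^2(\langle u,X\rangle^2-1)]=2\gamma\langle u,v\rangle^2
$$

within $\gamma\rho^2/8$ for all $u\in\mathcal L$. Some $u\in\mathcal L$ has $\langle u,v\rangle^2\ge1-\rho^2/4$. A maximizer $\hat v$ of the estimates therefore has $\langle\hat v,v\rangle^2\ge1-3\rho^2/8$, which implies $\operatorname{dist}(\hat v,v)\le\rho$.

For part (ii), note that $\langle\mathbb E[YX],v\rangle=\sqrt\gamma\,\mathbb E[a(X)Z^2]\ge\alpha\sqrt\gamma$. Together with $\|v\|_1\le\sqrt s$ and (B.5), this gives

$$
\max_j|\mathbb E[YX_j]|\ge\alpha\sqrt{\gamma/s},\qquad \max_j\mathbb E[Y^2(X_j^2-1)]\ge2\gamma/s.
$$

All these means vanish under $\mathbb P_0$. Apply Lemma B.5 to the family with the larger lower bound, and threshold the estimates at half that bound. $\square$

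### B.4 Proof of Theorem A.2

For a unit vector $u$ and a band width $h\in(0,1]$, define

$$
F_u=Y\,\mathbf 1\{|\langle u,X\rangle|\le h\}\,\big(X-\langle u,X\rangle u\big).
$$

The next lemma bounds the damage that a gate can do inside the band.

**Lemma B.7.** Let $m=\langle u,v\rangle$, and suppose that $\bar m=\sqrt{1-m^2}>0$. Let $p_h=\mathbb P(|\langle u,X\rangle|\le h)$, so that $0.48h\le p_h\le h$. For every gate,

$$
\langle\mathbb EF_u,v\rangle\ge
\begin{cases}
r\,p_h\Big(\alpha\bar m^2-\dfrac{|mh|^3}{15\bar m}\Big), & \nu=1,\\[2ex]
p_h\Big(2\alpha\bar m\,\varphi(h/\bar m)-\dfrac{h^2}{5\bar m}\Big), & \nu=0.
\end{cases}
$$

A positive drift is enough for mirror descent to make progress.

**Lemma B.8.** In either model, let $\mathcal U$ be a set of unit vectors, which the algorithm need not know. Suppose that $\langle\mathbb EF_u,v\rangle\ge\Delta>0$ for every unit vector $u\notin\mathcal U$. Put

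$$
T=\lceil Csh\log^2d/\Delta^2\rceil .
$$

A procedure with running time polynomial in $d$ and $T$ uses $T$ observations and returns $T$ unit vectors, one of which lies in $\mathcal U$ with probability at least $0.98$. The same conclusion holds with certainty from $O(Td\log n)$ oracle queries, provided that $n\ge2$ and $n/\log^2n\ge Csh/\Delta^2$.

Finally, the second-order association improves a weak overlap.

**Lemma B.9.** In model (2.1), let $\mathcal L$ be a finite list of unit vectors, one of which satisfies $|\langle u,v\rangle|\ge m_0>0$. Suppose that, for every $u\in\mathcal L$, the vector $\mathbb E[Y^2(\langle u,X\rangle X-u)]$ is known within $\rho\gamma m_0/(6\sqrt s)$ in each coordinate. Then one can compute $\hat v$ with $\operatorname{dist}(\hat v,v)\le\rho$, in time polynomial in $d$ and $|\mathcal L|$.

All lists below satisfy $\log|\mathcal L|=O(\Lambda)$. By Lemma B.5, the accuracy needed in Lemma B.9 is then available at sample size $Cs\Lambda^2/(\gamma m_0)^2$. When working with observations, we use separate ones for separate stages. Three procedures cover all cases.

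**(a) The bound $s^2/\gamma^2$.** Apply Lemma B.9 to $\mathcal L=\{e_1,\dots,e_d\}$ with $m_0=s^{-1/2}$.

**(b) The bound $s/(\alpha^2\gamma\theta)$ for $\gamma\ge\alpha^{7/3}$.** Set

$$
h=\theta,\qquad m_0=\frac{\alpha^{1/3}}{2\theta}\le\frac12,\qquad \mathcal U=\{u:|\langle u,v\rangle|\ge m_0\}.
$$

Outside $\mathcal U$ we have $\bar m^2\ge3/4$ and $|mh|^3\le\alpha/8$. Lemma B.7 therefore allows $\Delta=r\theta\alpha/3$. Lemma B.8 produces a list that meets $\mathcal U$, at sample size $Cs\Lambda^2/(\alpha^2\gamma\theta)$.

Now apply Lemma B.9. Since $\theta^3\le\gamma/\alpha^{4/3}$ in this regime,

$$
\frac{s}{\gamma^2m_0^2}=\frac{4s\theta^2}{\gamma^2\alpha^{2/3}}\le\frac{4s}{\alpha^2\gamma\theta}.
$$

Thus the second stage fits in the same budget.

**(c) The bound $s/(\alpha^2\gamma\theta)$ for $\gamma<\alpha^{7/3}$.** Now $\theta=\alpha^{1/3}$. Set

$$
h=\omega\alpha^{1/3},\qquad\mathcal U=\{u:1-\langle u,v\rangle^2\le\omega^2\}.
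$$

Outside $\mathcal U$, Lemma B.7 allows $\Delta=rh\alpha\omega^2/3$. The sample size required by Lemma B.8 is at most

$$
\frac{Cs\Lambda^2}{\alpha^{7/3}\gamma\,\omega^5}\le\frac{Cs\Lambda^5}{\alpha^{7/3}\gamma}.
$$

If $u\in\mathcal U$, then one of $\pm u$ is within $2\omega$ of $v$. Add the negatives to the list and apply Lemma B.6. By Lemma B.5, this last stage needs sample size at most $C\Lambda^2/(\alpha^2\gamma)$.

Each procedure fails with probability at most $0.03$. $\square$

### B.5 Proof of Theorem 3.3

In this proof, $Y$ is a uniform sign independent of $X$ under $\mathbb P_0$. The density of the one-bit model is $\ell=1+Ya(X)\operatorname{sign}(Z)$.

**Lower bounds.** For $a\equiv\alpha$, the left side of (B.2) lies in $[0,\alpha^2\zeta]$, because the sign function has mean zero and unit norm. The proof of Proposition 3.1 therefore applies. The same bound handles $\alpha>1/100$ in Theorem 3.2, with $m=0$ and $\mathbb Q=\mathbb P_0$.

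For $\alpha\le1/100$, use Lemma B.2 with $\nu=0$, $m=1/2$ and $b=10\sqrt\alpha$. Define $\mathbb P_w$ and $\mathbb Q$ as in Case 2 of §B.2. Then

$$
g_w=\frac{Y}{1+YG_0(X_1)}\sum_{j\ge1}G_j(X_1)H_j(\langle w,X\rangle),\qquad |G_0|\le0.51 .
$$

It follows that $\mathbb E_{\mathbb Q}g_wg_{w'}=\sum_{j\ge1}\lambda_j\langle w,w'\rangle^j$ with $0\le\lambda_j\le3\,\mathbb EG_j(X_1)^2$. Parseval's identity gives $\mathbb E_{\mathbb Q}g_w^2\le3$. For $w\ne w'$, Lemma B.2 and $\alpha\ge1/s$ give

$$
|\mathbb E_{\mathbb Q}g_wg_{w'}|\le C\Big(\frac{\alpha^2b}{s}+\frac{\alpha^2}{bs^2}\Big)\le\frac{C\alpha^{5/2}}s .
$$

The conclusion of §B.2 applies with $B=3$ and $n\le s^{7/2}\le d^3$.

**Upper bounds.** The net argument based on Lemma B.6 gives Theorem A.1(i).

For Theorem A.2, run procedure (c) with $h=\omega\sqrt\alpha$. Outside $\mathcal U$ we have $\bar m>\omega$ and $h/\bar m\le1$. Lemma B.7 gives

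$$
\langle\mathbb EF_u,v\rangle\ge0.48h\,(0.48\alpha\omega-0.2\alpha\omega)\ge h\alpha\omega/8 .
$$

Lemma B.8 then needs sample size $Cs\Lambda^2/(\alpha^{5/2}\omega^3)$, and the selection stage needs $C\Lambda^2/\alpha^2$. $\square$

### B.6 Proof of Proposition 3.4

Let $\sigma^2=1-\gamma$ and $z=\langle v,x\rangle$. Let $p_\pm$ be the density of $N(\pm rz,\sigma^2)$ at $y$. The conditional density of $Y$ given $X=x$ is

$$
\tfrac12(p_++p_-)+\tfrac12\big(a(x,y)p_+-a(x,-y)p_-\big).
$$

Choose

$$
a(x,y)=1\wedge\alpha\big(1\vee e^{-2ryz/\sigma^2}\big),\qquad K=\frac{\sigma^2\log(1/\alpha)}{2r}.
$$

When $|yz|\le K$, both $a(x,y)p_+$ and $a(x,-y)p_-$ equal $\alpha(p_+\vee p_-)$. On this set the density therefore agrees with that of the symmetric model.

Under the symmetric model, $Y$ and $Z$ are each standard normal. Hence the total variation distance is at most

$$
\mathbb P(Y^2>K)+\mathbb P(Z^2>K)\le2e^{-K/2}\le2\alpha^{1/(8r)}. \qquad\square
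$$

## C Proof of Lemmas

### C.1 Proof of Lemma B.1

A uniform subset of size $s'$ meets a fixed one in more than $k$ points with probability at most

$$
\binom{s'}{k+1}(s'/d')^{k+1}\le(s'^2/d')^{k+1}.
$$

Select subsets greedily. Each choice excludes at most this fraction of all subsets, itself included, which gives the claim. $\square$

### C.2 Proof of Lemma B.2

Write $t=mx$, $\tau=|t|\wedge1$ and $Z=t+\bar mV$. The constant gate $\alpha$ contributes $\alpha M(t)$ to $G_1(x)$, where

$$
M(t)=\mathbb E[f(Z)V]=\begin{cases}\bar m,&\nu=1,\\ 2\varphi(t/\bar m),&\nu=0.\end{cases}
$$

In both cases $0\le M(t)\le1$.

For $|t|<b$, set $\bar a(x,\cdot)=\alpha$. For $|t|\ge b$, consider the window

$$
I_t=\{V:\ -\tau/2\le V\operatorname{sign}(t)\le0\}.
$$

On this window, $Z$ has the sign of $t$ and $|t|/2\le|Z|\le|t|$. Thus $f(Z)V\le0$ there, and

$$
D(t):=-\mathbb E[f(Z)V\mathbf 1_{I_t}]\ge\frac{|t|^\nu}2\,\varphi(1/2)\,\frac{\tau^2}8\ge\frac{|t|^\nu\tau^2}{50}.
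$$

Define

$$
\bar a(x,V)=\alpha+\frac{\alpha M(t)}{D(t)}\,\mathbf 1_{I_t}(V).
$$

Since $b\le1$, the added term lies between $0$ and $50\alpha/b^{2+\nu}=1/2$.

By construction, $G_1(x)=0$ for $|t|\ge b$. On the remaining interval, which has length $2b/m$ in $x$, we have $|G_1|\le\alpha$. This proves the first bound.

Now let $j\ge2$. The constant part of the gate contributes at most $\alpha$ to $|G_j|$. Indeed, its contribution is zero if $\nu=1$, and the Cauchy–Schwarz inequality applies if $\nu=0$.

For the added part, use the inequality $|H_j(z)|\le e^{z^2/4}$, valid for all $j$ and $z$ [13]. It bounds the contribution by

$$
\frac{50\alpha}{|t|^\nu\tau^2}\cdot|t|^\nu\cdot\frac\tau2\,\varphi(0)\,e^{1/16}\le\frac{11\alpha}\tau .
$$

Since $\tau^{-2}\le1+t^{-2}$, we conclude that

$$
\int G_j(x)^2e^{-x^2/3}\,dx\le C\alpha^2\Big(1+\frac1m\int_{|t|\ge b}\frac{dt}{t^2}\Big)\le\frac{C\alpha^2}{bm}. \qquad\square
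$$

### C.3 Proof of Lemma B.3

The density (B.1) is a function $\ell(Y,X_1,V)$, where $V=\langle w,X\rangle$. The function $\ell$ does not depend on $w$. Put

$$
\ell_j(y,x)=\mathbb E_V[\ell(y,x,V)H_j(V)].
$$

Then $d\mathbb Q/d\mathbb P_0=\ell_0$ and $g_w=\sum_{j\ge1}(\ell_j/\ell_0)H_j(V)$. Recall that

$$
\mathbb E[H_i(\langle w,X\rangle)H_j(\langle w',X\rangle)]=\mathbf 1\{i=j\}\langle w,w'\rangle^j .
$$

This gives the stated expansion, with $\lambda_j=\mathbb E_0[\ell_j^2/\ell_0]$.

We first bound the denominator. The sign $\xi=1$ always has conditional probability at least $1/2$. Keeping only this component and averaging over $V$, we see that $\varphi(y)\ell_0(y,x)$ is at least half the density of $N(rmx,1-\gamma m^2)$ at $y$.

In Case 2 we have $r\le1/10$ and $rm\le1/20$. Using $(y-rmx)^2\le\frac54y^2+5(rmx)^2$, we obtain

$$
1/\ell_0(y,x)\le2e^{(y^2+x^2)/6}. \tag{C.1}
$$

In particular, $\|1/\ell_0\|_2\le C$. Here and below, norms are taken under $\mathbb P_0$.

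Gaussian hypercontractivity gives $\|H_k\|_4\le3^{k/2}$. Hence the $k$-th term of (B.1) has $L^4$ norm at most $(3r)^k$. It follows that $\|\ell-1\|_4\le Cr$, and that

$$
\ell=1+rY\bar aZ+\gamma H_2(Y)H_2(Z)+R,\qquad\|R\|_4\le Cr^3.
$$

Parseval's identity in $V$ and the Cauchy–Schwarz inequality give

$$
\sum_{j\ge1}\lambda_j\le\mathbb E_0[(\ell-1)^2/\ell_0]\le\|\ell-1\|_4^2\,\|1/\ell_0\|_2\le C\gamma.
$$

In the same way, each Hermite coefficient $R_j$ of $R$ satisfies $\mathbb E_0[R_j^2/\ell_0]\le C\gamma^3$.

Finally, $Z=mX_1+\bar mV$ gives

$$
H_2(Z)=m^2H_2(X_1)+\sqrt2\,m\bar mX_1V+\bar m^2H_2(V).
$$

Therefore

$$
\begin{aligned}
\ell_1&=ryG_1(x)+\sqrt2\,\gamma m\bar m\,H_2(y)x+R_1,\\
\ell_j&=ryG_j(x)+\mathbf 1\{j=2\}\,\gamma\bar m^2H_2(y)+R_j\qquad(j\ge2).
\end{aligned}
$$

By (C.1), $\varphi(y)\varphi(x)/\ell_0(y,x)\le Ce^{-(y^2+x^2)/3}$. Squaring and integrating gives

$$
\begin{aligned}
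\lambda_1&\le C\gamma\int G_1^2e^{-x^2/3}dx+C\gamma^2m^2+C\gamma^3,\\
\lambda_j&\le C\gamma\int G_j^2e^{-x^2/3}dx+C\gamma^2\qquad(j\ge2).
\end{aligned}
$$

Lemma B.2 completes the proof. $\square$

### C.4 Proof of Lemma B.4

Let $p=\mathbb E_{\mathbb Q}q$, $p_w=\mathbb E_{\mathbb P_w}q$ and $D_w=p_w-p$. If $p$ is inadmissible under $\mathbb P_w$, then $|D_w|>1/n$ and $nD_w^2>p_w(1-p_w)$. Consequently,

$$
p(1-p)\le p_w(1-p_w)+|D_w|<2nD_w^2.
$$

If $p(1-p)=0$, then every $D_w$ vanishes and there is nothing to prove. Otherwise, let $\mathcal S$ be the set of inadmissible indices for which $D_w$ has a given sign, and suppose that it is nonempty. Since $\operatorname{Var}_{\mathbb Q}q\le p(1-p)$,

$$
|\mathcal S|^2\,\frac{p(1-p)}{2n}\le\Big(\mathbb E_{\mathbb Q}\Big[(q-p)\sum_{w\in\mathcal S}g_w\Big]\Big)^2\le p(1-p)\Big(B|\mathcal S|+\frac{|\mathcal S|^2}{4n}\Big).
$$

Thus $|\mathcal S|\le4Bn$. Adding the two signs gives the claim. $\square$

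### C.5 Proof of Lemma B.5

For (i), split the observations into $C\log(2N)$ groups and take the median of the group means. By Chebyshev's inequality, each group mean has the stated accuracy with probability at least $3/4$. Hoeffding's inequality and a union bound over the $N$ functions finish the argument.

For (ii), treat the positive and negative parts separately and rescale, so that $F\ge0$ and $\sigma=1$. The query $F\mathbf 1\{F\le1\}$ has error at most $1/\sqrt n$.

For $1\le i\le\lceil\log_2\sqrt n\rceil$, query $2^{-i}F\mathbf 1\{2^{i-1}<F\le2^i\}$. Its mean is at most $4^{1-i}$. After multiplying the answer by $2^i$, the error is therefore at most $2/\sqrt n$.

The omitted tail has mean at most $\mathbb E[F\mathbf 1\{F>\sqrt n\}]\le1/\sqrt n$. Summing the errors proves the claim. $\square$

### C.6 Proof of Lemma B.6

For $u,u'\in\mathcal L$ with $\|u-u'\|_2\ge\rho/2$, define

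$$
A(u,u')=\{\langle u,X\rangle\ge1,\ \langle u',X\rangle\le-1\},\qquad D(u,u')=\mathbb E\big[Y(\mathbf 1_{A(u,u')}-\mathbf 1_{A(u',u)})\big].
$$

The probability of $A(u,u')$ is a continuous positive function of $\langle u,u'\rangle\in[-1,1-\rho^2/8]$. It is therefore at least some $p_\rho>0$.

Let $u^*\in\mathcal L$ be within $2\omega$ of $v$. Put $W=\langle v-u^*,X\rangle$, a centered Gaussian with variance at most $4\omega^2$. On $A(u^*,u')$ we have $Z\ge1+W$. On this event, $af(Z)\ge\alpha/2$ when $|W|\le1/2$, and $af(Z)\ge-1-|W|$ always. Hence

$$
\begin{aligned}
\mathbb E[af(Z)\mathbf 1_{A(u^*,u')}]&\ge\frac{\alpha p_\rho}2-\mathbb E\big[(2+|W|)\mathbf 1\{|W|>1/2\}\big]\\
&\ge\frac{\alpha p_\rho}2-3e^{-1/(64\omega^2)}\ge\frac{\alpha p_\rho}4,
\end{aligned}
$$

when $C_\rho$ is large. The same argument bounds $-\mathbb E[af(Z)\mathbf 1_{A(u',u^*)}]$ from below. Therefore $D(u^*,u')\ge r\alpha p_\rho/2$.

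Estimate $D$ within $r\alpha p_\rho/4$ for one ordering of each pair, and extend the estimates antisymmetrically. Say that $u$ beats $u'$ if the estimate of $D(u,u')$ is positive.

Then $u^*$ beats every vector at distance at least $\rho/2$ from it, and no vector beats $u^*$. Return any unbeaten vector. It is within $\rho/2+2\omega\le\rho$ of $v$. $\square$

### C.7 Proof of Lemma B.7

Condition on $U=\langle u,X\rangle$ with $|U|\le h$, and put $t=mU$. Then $Z\sim N(t,\bar m^2)$ and $\langle v,X-Uu\rangle=Z-t$.

Let $W=f(Z)(Z-t)$, and let $W_-$ denote its negative part. Since $\alpha\le a\le1$, we have $aW\ge\alpha W-W_-$ pointwise.

The variable $W$ is negative only when $Z$ lies between $0$ and $t$. The conditional density of $Z$ is at most $1/(\sqrt{2\pi}\,\bar m)$. For $\nu=1$, this gives

$$
\mathbb E[W\mid U]=\bar m^2,\qquad \mathbb E[W_-\mid U]\le\frac{|t|^3}{6\sqrt{2\pi}\,\bar m}\le\frac{|mh|^3}{15\bar m}.
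$$

For $\nu=0$, it gives

$$
\mathbb E[W\mid U]=2\bar m\,\varphi(t/\bar m)\ge2\bar m\,\varphi(h/\bar m),\qquad \mathbb E[W_-\mid U]\le\frac{t^2}{2\sqrt{2\pi}\,\bar m}\le\frac{h^2}{5\bar m}.
$$

Multiply by $r$ and integrate over the band. $\square$

### C.8 Proof of Lemma B.8

Let $\Psi(S)=\log\sum_{j=1}^d\cosh S_j$. This function satisfies

$$
\Psi(0)=\log d,\qquad\|S\|_\infty\le\Psi(S)+\log2,\qquad\|\nabla\Psi(S)\|_1\le1 .
$$

Its second derivative in a direction $g$ is the variance of a random variable taking the values $\pm g_j$. Therefore

$$
\Psi(S+g)\le\Psi(S)+\langle\nabla\Psi(S),g\rangle+\|g\|_\infty^2. \tag{C.2}
$$

Start from $S_0=0$. At step $i$, let $u_i$ be a unit vector parallel to $\nabla\Psi(S_{i-1})$, chosen arbitrarily if the gradient vanishes. Set $S_i=S_{i-1}+\eta g_i$, where $\eta$ is chosen below and $g_i$ is obtained as follows.

- With observations, $g_i$ is $F_{u_i}$ evaluated at a fresh observation.
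- With an oracle, $g_i$ is the coordinatewise estimate of $\mathbb EF_{u_i}$ from Lemma B.5(ii).

The output is the list $u_1,\dots,u_T$.

The vector $X-\langle u,X\rangle u$ is Gaussian with covariance at most $I_d$, and it is independent of $\langle u,X\rangle$. Together with $\mathbb E[Y^2\mid X]\le1+Z^2$, this gives

$$
\mathbb E\langle F_u,e\rangle^2\le Ch\quad\text{for every unit vector }e,\qquad \mathbb E\|F_u\|_\infty^2\le Ch\log d. \tag{C.3}
$$

We claim that, for an absolute constant $C_1$,

$$
\begin{gathered}
\langle\nabla\Psi(S_{i-1}),g_i\rangle\le\frac{\Delta}{4\sqrt s}\quad\text{for all }i,\\
\sum_{i\le T}\|g_i\|_\infty^2\le C_1Th\log d,\qquad
\Big|\sum_{i\le T}\langle g_i-\mathbb EF_{u_i},v\rangle\Big|\le\frac{T\Delta}4 .
\end{gathered} \tag{C.4}
$$

With observations, the first quantity is zero because $F_u\perp u$. The second bound holds with probability at least $0.99$, by (C.3) and Markov's inequality. The third sum is a martingale with variance at most $CTh$. By Chebyshev's inequality and the choice of $T$, the third bound also holds with probability at least $0.99$.

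With an oracle, (C.3) and Lemma B.5(ii) give

$$
\|g_i-\mathbb EF_{u_i}\|_\infty\le C\sqrt h\,\log n/\sqrt n\le\Delta/(4\sqrt s).
$$

The first and third bounds follow from $\mathbb EF_u\perp u$, $\|\nabla\Psi\|_1\le1$ and $\|v\|_1\le\sqrt s$. The second follows from $\|g_i\|_\infty\le C\sqrt h$.

Suppose now that (C.4) holds and that no $u_i$ lies in $\mathcal U$. Then $\langle S_T,v\rangle\ge3\eta T\Delta/4$. Summing (C.2) gives

$$
\frac{3\eta T\Delta}{4\sqrt s}\le\|S_T\|_\infty\le\log(2d)+\frac{\eta T\Delta}{4\sqrt s}+C_1\eta^2Th\log d .
$$

Choose $\eta=\Delta/(4C_1\sqrt s\,h\log d)$. The last display becomes

$$
T\le16C_1\,sh\,\log d\,\log(2d)/\Delta^2 .
$$

This contradicts the definition of $T$ when its constant is large enough. $\square$

### C.9 Proof of Lemma B.9

By (B.5), the vector attached to $u$ is $M_u=2\gamma\langle u,v\rangle v$, which is $s$-sparse. Let $\varepsilon=\rho\gamma m_0/(6\sqrt s)$. Obtain $\hat M_u$ by keeping the $s$ entries of the estimate that are largest in absolute value.

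Each retained coordinate has error at most $\varepsilon$. If a support coordinate is discarded, then some coordinate outside the support is retained. The true value of the discarded coordinate is then at most $2\varepsilon$ in absolute value. Thus

$$
\|\hat M_u-M_u\|_2\le3\sqrt s\,\varepsilon=\rho\gamma m_0/2 .
$$

Choose $u\in\mathcal L$ to maximize $\|\hat M_u\|_2$. Some true vector has norm at least $2\gamma m_0$, so the chosen one satisfies

$$
\|M_u\|_2\ge2\gamma m_0-\rho\gamma m_0\ge\gamma m_0 .
$$

For $\hat v=\hat M_u/\|\hat M_u\|_2$, we obtain

$$
\operatorname{dist}(\hat v,v)\le\frac{2\|\hat M_u-M_u\|_2}{\|M_u\|_2}\le\rho. \qquad\square
$$
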